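# Interdependent Security on Erdős–Rényi Networks with Weak Links: Breakdown of the Population Game and a Second Cascade Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** La's population game for interdependent security indicates that selfish protection can leave a network open to cascades however large its average degree is. We analyze the game that it approximates, in which identical agents know the network, protection is perfect, and agents count attacks originating up to $K$ hops away. The network is an Erdős–Rényi graph with $n$ nodes and mean degree $d\le\sqrt n$, and the indirect attack probability $\beta$ tends to zero. Let $\kappa=\lim\beta\log d$, and suppose that protection is expensive enough to allow cascades. We prove that all Nash equilibria have the cascade probability predicted by the population game if and only if $\kappa=0$. For $0<\kappa<\infty$ we find the exact cascade probability of the worst equilibrium. We then locate a second phase transition at an explicit constant $\kappa^\star$. For $0<\kappa<\kappa^\star$ every nearly pure equilibrium has cascades, whereas for $\kappa>\kappa^\star$ some nearly pure equilibrium has none. For $K=1$ these equilibria can be taken pure, and we also compute the cascade probability at the equilibria that maximize the game's potential.

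**Index Terms:** Cascade, interdependent security, Nash equilibrium, phase transition, population game, random graph.

## I. Introduction

In problems of *interdependent security* (IDS) [1], the risk of each agent depends on the investments of the others. A basic question is whether selfish investments suffice to stop a single infection from starting a cascade.

La [2] studied this question through a *population game*, in which a node is described only by its degree. His numerical results suggest that the cascade probability tends to rise with the average degree. In particular, he did not see the second transition of Watts' model [3], beyond which a well connected network is safe again. He also expressed the belief that the population game approximates the macroscopic behavior of agents on an actual network.

Testing this belief is difficult. The population game has a unique equilibrium level of protection, but the game on a realized network can have very many equilibria. Their unprotected sets depend on the network, so they cannot be treated as random samples of nodes.

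We carry out the test on Erdős–Rényi networks with perfect protection and *weak links*, meaning $\beta\to0$. Let $\theta$ be the exposure at which a node is indifferent to protection. Our findings are as follows.

1. If $\theta<K$, an outbreak from an unprotected node has bounded mean size at every Nash equilibrium (NE). This holds on every network and for every $\beta$. The remaining items concern $\theta>K$.
2. The population game gives the correct cascade probability at all NEs exactly when $\kappa=\lim\beta\log d$ is zero.
3. For $0<\kappa<\infty$, the cascade probability of the worst NE has an explicit limit. It exceeds the population game's value and increases to one with $\kappa$.
4. Among nearly pure NEs, in which a vanishing share of the unprotected nodes randomize, **there is a second transition**. It occurs at
$$d=\exp\big((\kappa^\star+o(1))/\beta\big),$$
where $\kappa^\star$ is an explicit function of $\theta/K$. For $0<\kappa<\kappa^\star$ all these NEs have cascades. For $\kappa>\kappa^\star$ some have none.
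5. For $K=1$ and $0<\kappa<\infty$, the potential-maximizing NEs have an explicit cascade probability, which reaches zero at a finite value of $\kappa$.

Thus La's observation describes the worst equilibrium, while a cascade window like that of Watts describes the best nearly pure one. Beyond the window, cascades are no longer forced by incentives. They depend on which equilibrium the agents reach.

Section II reviews related work and Section III gives the model. Section IV states the results, Section V evaluates them in examples, and Section VI concludes. Proofs are in the appendices.

## II. Related Literature

Degree-based and local mean field models of protection appear in [2], [4]–[6], and Galeotti et al. [7] treat general network games in which players know only their degrees. Strategies in these models cannot depend on the realized graph. Parise and Ozdaglar [8] justify a continuum approximation for games on sampled networks under a contraction condition that makes the equilibrium unique. Our game has no such property.

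Aspnes et al. [9] introduced an inoculation game on a fixed graph. Kumar et al. [10] added a hop limit and showed that pure NEs may then fail to exist. That work concerns existence, computation and social cost.

Closest in spirit is the work of Dall'Asta et al. [11] on the pure NEs of the best-shot game, which are the maximal independent sets. They estimate the possible densities of these sets in random graphs by moment bounds and the cavity method. Cascades do not arise there. We know of no earlier determination of either the validity boundary or the second transition obtained here.

Several of our tools come from earlier work.

- The first moment bound (G2) below is essentially that of Kang and McDiarmid [12], who proved the corresponding bound sharp in dense graphs.
- Strengthening a second moment estimate by concentration is due to Frieze [13]. Our transfer from a planted model follows [14].
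- Enlarging an exceptional set until no outside node has many neighbors in it is a device of Łuczak [15].
- Theorem 1(a) adapts Hammersley's argument [16]. The passage from a spectral bound to a cascade bound in Theorem 1(b) follows Lemonnier et al. [17].

## III. Model and Problem Formulation

Let $G$ be a graph on a set $V$ of $n$ nodes, with adjacency matrix $A$. We write $e(S)$ for the number of edges inside $S$ and $\deg_S(v)$ for the number of neighbors of $v$ in $S$. For $f\ge0$, put $|f|=\sum_v f_v$.

### A. The game on a realized network

Each node protects itself, buys insurance, or does nothing. An infected node attacks each neighbor independently with probability $\beta$. As in the numerical examples of [2], an attack infects its target if and only if the target is unprotected.

A *profile* is a vector $q\in[0,1]^V$. Node $v$ is unprotected with probability $q_v$, independently of the other nodes. Its *exposure* is
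$$R_v(q)=\sum_{k=1}^K\beta^k\sum_{v=v_0,v_1,\dots,v_k}q_{v_1}\cdots q_{v_k},$$
where the inner sum runs over paths with distinct nodes. This is the quantity that [2] approximates by the degree of $v$ times the average exposure per neighbor.

We keep the costs of [2]. With $\alpha=\tau_{DA}(1+R_v)$, the three actions cost
$$\alpha L_P+c_P,\qquad \alpha L_U+c_I-\min\{Cov_{\max},\,\xi_{\rm cov}(\alpha L_U-ded)^+\},\qquad \alpha L_U .$$
Here $\tau_{DA}$ is the direct attack probability, $L_P$ and $L_U$ are the losses per attack, and $c_P$ is the price of protection. The other constants describe the insurance contract.

Assume, as in [2], that $L_P<(1-\xi_{\rm cov})L_U$. The advantage of protection over the better alternative then increases strictly and without bound in $R_v$. We assume it is negative at $R_v=0$, and denote its zero by $\theta>0$.

### B. Solution concept

A profile is an NE if, for every $v$,
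$$q_v>0\ \Rightarrow\ R_v(q)\le\theta,\qquad q_v<1\ \Rightarrow\ R_v(q)\ge\theta. \tag{1}$$
These are the equilibria of the finite game in which protecting costs $\theta$ and not protecting costs $R_v$. Hence an NE exists. Every NE has $|q|>0$.

### C. Cascades of infection

Draw the unprotected set $U$ from $q$ and keep each edge with probability $\beta$. The *outbreak* $\mathcal C(o)$ is the component of $o$ in the resulting graph on $U\cup\{o\}$. As in [2], the seed is infected regardless of its action, and the outbreak has no hop limit. For a size threshold $\ell$, the *cascade probability* is
$$\pi(q)=\frac1n\sum_{o\in V}\mathbb P\big[|\mathcal C(o)|\ge\ell\big].$$

Except in Theorem 1, we impose the following assumption.

**Assumption 1.** $K$ and $\theta$ are fixed, and $G$ is the Erdős–Rényi graph with edge probability $p=d/n$, where $d\le\sqrt n$. As $n\to\infty$,
$$\beta\to0,\qquad \beta d\to b\in(0,\infty],\qquad \beta\log d\to\kappa\in[0,\infty].$$
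With $N=n/(\beta d)$, the threshold satisfies $\ell/\log d\to\infty$ and $\ell/N\to0$.

The degree may grow arbitrarily slowly. For finite $\kappa$, $N$ turns out to be the order of the number of unprotected nodes. We call $q$ *$\varepsilon$-pure* if at most $\varepsilon N$ nodes have $0<q_v<1$, and *nearly pure* if this holds with $\varepsilon=\varepsilon_n\to0$. "W.h.p." means with probability tending to one over the choice of $G$.

| Symbol | Meaning |
|---|---|
| $\Lambda(y)$ | $y+y^2+\dots+y^K$ |
| $\lambda$ | positive root of $\Lambda(\lambda)=\theta$, so $\lambda>1$ iff $\theta>K$ |
| $\rho(y)$ | largest root in $[0,1]$ of $\rho=1-e^{-y\rho}$, positive iff $y>1$ |
| $J(y,x)$ | $x-y+y\log(y/x)$ if $0\le y<x$, and $0$ if $y\ge x$ |
| $(Bf)_v$ | $\beta\sum_{u\sim v}q_uf_u$ |
| $\langle f,g\rangle$ | $\sum_vq_vf_vg_v$ |

Norms refer to $\langle\cdot,\cdot\rangle$ on the support of $q$, where $B$ is self-adjoint. The function $J$ is continuous, nonincreasing in $y$ and nondecreasing in $x$.

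We ask three questions.

- **Q1.** When does the population game describe all NEs of the realized network?
- **Q2.** How likely is a cascade at the worst NE?
- **Q3.** When does a cascade-free NE exist?

## IV. Main Analytical Results

### A. Arbitrary networks

**Theorem 1.** Let $q$ be an NE on any finite graph.

(a) If $\theta<K$, then $\mathbb E|\mathcal C(v)|\le1+\theta K/(K-\theta)$ whenever $q_v>0$.

(b) For every $\theta$, we have $\|B\|\le\lambda+C\beta$, where $C$ depends only on $K$ and $\theta$. An outbreak from a seed chosen with probability proportional to $q_v$ reaches $\ell$ nodes with probability at most $\rho(\lambda)+o(1)$. The error is uniform over graphs and NEs as $\beta\to0$ and $\ell\to\infty$.

*Proof:* See Appendix A. ∎

### B. Validity of the population game

**Proposition 1.** For every $\kappa$, the population game of [2] with the degree distribution of $G$ has equilibrium cascade probability $\rho(\min\{b,\lambda\})+o(1)$.

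**Theorem 2.** If $\kappa=0$, then w.h.p., uniformly over all pure and mixed NEs,
$$|q|/N=\min\{b,\lambda\}+o(1),\qquad \pi(q)=\rho(\min\{b,\lambda\})+o(1).$$

**Theorem 3.** Let $0<\kappa<\infty$, and let $x_\kappa>\lambda$ solve $J(\lambda,x_\kappa)=2\kappa$. Then
$$\sup_{q\text{ an NE}}\pi(q)\longrightarrow1-e^{-x_\kappa\rho(\lambda)}\quad\text{in probability}.$$
The limit is approached by nearly pure NEs, and by pure NEs if $K=1$.

*Proof:* All three statements are proved in Appendix D. ∎

Suppose $\theta>K$. Cascades first appear at $\beta d=1$, and in the population game their probability levels off at $\rho(\lambda)=1-e^{-\lambda\rho(\lambda)}$. Since $x_\kappa>\lambda$, the worst NE of the realized network is strictly worse as soon as $\kappa$ is positive and finite.

### C. The second transition

Let $t=\theta/K>1$. On $[t,\infty)$, the function $2J(t,x)-J(1,x)$ starts negative, has derivative $1-(2t-1)/x$, and tends to infinity. It therefore changes sign exactly once, at a point $x^\star$. Define
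$$\kappa^\star=J(t,x^\star)=\tfrac12J(1,x^\star). \tag{2}$$

The following is our main result.

**Theorem 4.** Suppose $\theta>K$.

(a) Let $0<\kappa<\kappa^\star$. For every sequence $\varepsilon_n\to0$ there is $c>0$ such that w.h.p. every $\varepsilon_n$-pure NE has $\pi(q)\ge c$.

(b) Let $\kappa^\star<\kappa\le\infty$. There is a sequence $\varepsilon_n\to0$ such that w.h.p. some $\varepsilon_n$-pure NE has $\pi(q)=o(1)$. At this NE, an outbreak from a seed chosen with probability proportional to $q_v$ has mean size $O(1)$. If $K=1$, the NE can be taken pure.

*Proof:* See Appendix E. ∎

Theorems 2 and 3, with the case $\kappa=\infty$ of Theorem 4, answer Q1. For $\theta>K$, all NEs have the predicted cascade probability if and only if $\kappa=0$.

The constant (2) balances two requirements on a safe unprotected set of size $xN$. The set must be small enough to be nearly free of edges, which requires $J(1,x)\le2\kappa$. It must also be large enough that no protected node is tempted to free ride, which requires $J(t,x)\ge\kappa$. These requirements are compatible exactly when $\kappa\ge\kappa^\star$.

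### D. Equilibrium selection

For $K=1$, every maximizer of the potential
$$\Psi(U)=\theta|U|-\beta e(U)$$
is a pure NE. Without insurance, a multiple of $\Psi$ is an exact potential for the monetary payoffs. Its maximizers are then the long-run states of logit learning with vanishing noise [18].

**Theorem 5.** Let $K=1$ and $0<\kappa<\infty$. Let $(x,y,z)$ be the unique positive solution of
$$y=\frac{2\theta z}{z+e^z-1},\qquad \kappa=(\theta-y)z,\qquad x=ye^z. \tag{3}$$
Then w.h.p. every maximizer $U$ of $\Psi$ has $\pi(\mathbf 1_U)=1-e^{-x\rho(y)}+o(1)$. For $\theta>1$, this limit is positive if and only if $\kappa<(\theta-1)z_0$, where $z_0>0$ solves $e^{z_0}=1+(2\theta-1)z_0$.

*Proof:* See Appendix F. ∎

## V. Numerical Results

The costs in the first example of [2] give $\theta\approx7.89$. Theorem 1(a) therefore applies to that example for every $K\ge8$, on every network.

The table evaluates our limiting formulas for $K=1$ and $\theta=2$. It does not report simulations. Here $\kappa^\star\approx1.25$, and the threshold in Theorem 5 is about $1.90$.

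| Cascade probability | $\kappa\downarrow0$ | $0.5$ | $1$ | $1.5$ | $2$ |
|---|---|---|---|---|---|
| Population game | 0.80 | 0.80 | 0.80 | 0.80 | 0.80 |
| Worst NE | 0.80 | 0.98 | 0.993 | 0.998 | 0.999 |
| Potential maximizer | 0.80 | 0.90 | 0.86 | 0.68 | 0 |
| Best pure NE | 0.80 | positive | positive | 0 | 0 |

At $\kappa=2$, the same network supports one NE where a cascade is almost certain and another where it is almost impossible.

## VI. Conclusions

On Erdős–Rényi networks with weak links and perfect protection, $\beta\log d$ decides whether degrees suffice to predict equilibrium security. Once it is bounded away from zero, the equilibria separate. Beyond $\kappa^\star$, cascade-free nearly pure equilibria appear.

Theorem 4(a) does not cover NEs in which many nodes randomize, and their threshold may be lower. We also leave open imperfect protection, heavy-tailed degrees, and the time that learning needs to reach a safe equilibrium.

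## Appendix A: Proof of Theorem 1

(a) For $k\ge1$, let $a_k(v)$ be the total weight $\sum\beta^kq_{v_1}\cdots q_{v_k}$ of the $k$-step paths from $v$. Let $\chi$ be the maximum of $\sum_ka_k(v)$ over the support of $q$, attained at $v$.

By (1), $a_k(v)\le\theta/K$ for some $k\le K$. Cutting longer paths after step $k$ gives $\chi\le\theta+(\theta/K)\chi$. Since $\mathbb E|\mathcal C(u)|\le1+\chi$ on the support, the claim follows.

(b) On the support, $B\mathbf 1\le R\le\theta$. Hence $B^k\mathbf 1\le\theta^k$ there, and $\|B\|\le\theta$.

A walk that is not a path has a step onto one of at most $K$ earlier nodes. Such $k$-step walks from a node of the support have total weight at most $kK\beta\theta^{k-1}$. Thus $\sum_{k=1}^KB^k\mathbf 1\le\theta+C\beta$ on the support. Pairing with a nonnegative Perron eigenvector gives $\Lambda(\|B\|)\le\theta+C\beta$. As $\Lambda'\ge1$, we obtain $\|B\|\le\lambda+C\beta$.

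The next estimates hold for every nonzero profile and $\beta<1$. Mark each node independently with probability $1-e^{-h}$. Let $\zeta_v$ be the probability that $\mathcal C(v)$ contains a marked node. Then
$$(1-e^{-h\ell})\,\mathbb P[|\mathcal C(v)|\ge\ell]\le\zeta_v. \tag{4}$$

For $u\sim v$, consider the event that the edge $vu$ is kept, $u\in U$, and $u$ reaches a marked node within $U\setminus\{v\}$. This event is increasing and has probability at most $\beta q_u\zeta_u$. Decreasing events in a product space are positively correlated (Harris' inequality), so
$$1-\zeta_v\ge e^{-h}\prod_{u\sim v}(1-\beta q_u\zeta_u).$$
With $\omega=-\beta^{-1}\log(1-\beta)$, which tends to one as $\beta\to0$, this gives
$$-\log(1-\zeta_v)\le h+\omega(B\zeta)_v\qquad(v\in V). \tag{5}$$

Multiply by $q_v\zeta_v$ and sum. The function $s\mapsto-\sqrt s\log(1-\sqrt s)=\sum_{j\ge1}s^{(j+1)/2}/j$ is convex. By Jensen's inequality, $z=\|\zeta\|/\|\mathbf 1\|$ satisfies
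$$\langle\mathbf 1,\zeta\rangle\le z|q|,\qquad-\log(1-z)\le h+\omega\|B\|z. \tag{6}$$
At an NE, therefore, $z\le\rho(\lambda)+o(1)$ as $\beta,h\to0$. Take $h=\ell^{-1/2}$ and use (4). ∎

## Appendix B: Typical Graphs and Cascade Estimates

Put $m=1/\beta$, so that $pN=m$. If $\kappa<\infty$, then $n/N=e^{m(\kappa+o(1))}$. For a binomial variable $X$ with mean $\mu$, we use the Chernoff bounds
$$\mathbb P[X\le r]\le e^{-J(r,\mu)},\qquad \mathbb P[X\ge r]\le(e\mu/r)^r.$$

**Lemma 1.** For each fixed choice of positive constants, each of the following holds w.h.p.

**(G1)** Every $f\in[0,1]^V$ with $|f|\le CN$ satisfies
$$\sum_v\big|\beta(Af)_v-|f|/N\big|\le\eta n.$$
If $\kappa=0$, then also $\sum_vg_v\big|\beta(Af)_v-|f|/N\big|\le\eta N$ for every $g\in[0,1]^V$ with $|g|\le CN$.

**(G2)** If $J(y,x)>2\kappa$, every $S$ with $|S|\ge xN$ has $2\beta e(S)\ge y|S|$.

**(G3)** Every nonempty $S$ with $|S|\le\delta N$ has $2\beta e(S)<\eta|S|$. Here $\delta=\delta(\eta,\kappa)>0$ if $\kappa<\infty$, and $\delta=d^{-1/20}$ if $\kappa=\infty$.

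**(G4)** Let $J(a,x)<\kappa<\infty$. For every nonempty $S$ with $|S|\le xN$ and every $g:S\to[0,C]$ with average $\bar g$, some $v\notin S$ satisfies
$$\beta\sum_{u\in S,\,u\sim v}g_u\le a\bar g+\eta.$$

*Proof:* (G1) By convexity, it suffices to treat indicators of sets of size at most $\lceil CN\rceil$. After splitting the sum by sign, we must bound $\big|\beta\mathbf 1_T^{\top}A\mathbf 1_S-|S||T|/N\big|$. The required bound is $\eta n/2$ for arbitrary $T$, and $\eta N/2$ for $|T|\le\lceil CN\rceil$.

The variable $\mathbf 1_T^{\top}A\mathbf 1_S$ is a sum of independent terms in $[0,2]$, with mean $p(|S||T|-|S\cap T|)=O(m|T|)$. Bernstein's inequality gives failure probabilities $e^{-cmn}$ and $e^{-cmN}$, respectively. There are at most $4^n$ pairs $(S,T)$ in the first case, and $e^{o(mN)}$ in the second.

(G2) There are at most $e^{(\kappa x+o(1))mN}$ sets of size $\lceil xN\rceil$. Each violates the claim with probability at most $e^{-(xJ(y,x)/2-o(1))mN}$. The claim for larger sets follows by averaging over their subsets of this size.

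(G3) Put $r=\eta m/2$. The failure probability is at most
$$\sum_{1\le s\le\delta N}\Big[\frac{en}s\Big(\frac{es}{\eta N}\Big)^r\Big]^s\le\sum_{s\ge1}\Big[\frac{e^2d}\eta\Big(\frac{e\delta}\eta\Big)^{r-1}\Big]^s .$$
The last bracket tends to zero for a small constant $\delta$ if $\kappa<\infty$, and for $\delta=d^{-1/20}$ in every case.

(G4) Round $g$ up to multiples of $\eta/(2a)$, obtaining $g'$. There are $e^{O(mN)}$ pairs $(S,g')$. Fix one.

By Stirling's formula, a node outside $S$ has at most $am$ neighbors in $S$ with probability at least $e^{-m(J(a,x)+o(1))}$. Given their number, these neighbors form a uniform subset of $S$. On this event the conditional mean of $\beta\sum_{u\in S,\,u\sim v}g'_u$ is therefore at most $a\bar g'$. By Markov's inequality, this sum is at most $a\bar g'+\eta/2\le a\bar g+\eta$ with conditional probability bounded away from zero.

These trials are independent over the at least $n/2$ outside nodes. They all fail with probability at most $\exp(-Ne^{cm})$ for some $c>0$. A union bound finishes the proof. ∎

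By diagonalization, there are sets of graphs $\mathcal G_n$, of probability tending to one, on which each property with rational constants holds for all large $n$. We call a sequence of graphs from these sets *typical*. To prove a uniform statement w.h.p., it suffices to prove it for arbitrary profiles along typical sequences. In doing so we may pass to subsequences.

From now on, set $h=(\ell\log d)^{-1/2}$. Then $h\ell\to\infty$ and $h\log d\to0$. Along a typical sequence, (4), (5) and (G1) give
$$\pi(q)\le1-e^{-\langle\mathbf 1,\zeta\rangle/N}+o(1)\quad\text{whenever }\langle\mathbf 1,\zeta\rangle=O(N). \tag{7}$$

In Lemmas 2–4, the sequence is typical and $\kappa<\infty$.

**Lemma 2.** Suppose NEs satisfy $|q|/N\to x\in[0,\infty]$ and $\langle\mathbf 1,B\mathbf 1\rangle/|q|\to y$. Then $y\le\lambda$, $x<\infty$, and $J(y,x)\le2\kappa$.

*Proof:* Theorem 1 gives $y\le\lambda$. If either remaining claim fails, choose rationals $x'<x$ and $y'>y$ with $J(y',x')>2\kappa$. A set $U$ drawn from $q$ has size $(1+o(1))|q|\ge x'N$ with probability $1-o(1)$. By (G2),
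$$\langle\mathbf 1,B\mathbf 1\rangle=\mathbb E[2\beta e(U)]\ge(y'-o(1))|q|,$$
a contradiction. ∎

Let $H(z)=z+(1-z)\log(1-z)$. Then $H'(z)=-\log(1-z)$ and $H(z)=z^2/2+O(z^3)$. For $f\in[0,1]^V$, define
$$\Phi_\eta(f)=\tfrac\beta2f^{\top}Af-\sum_vH(f_v)-\eta|f|.$$

**Lemma 3.** Fix $\eta>0$ and let $|U|=O(N)$. If $f$ maximizes $\Phi_\eta$ among vectors supported in $U$, then $\pi(\mathbf 1_U)\ge1-e^{-|f|/N}-o(1)$.

*Proof:* Let $F$ be the support of $f$. Optimality gives
$$\beta(Af)_v\ge-\log(1-f_v)+\eta\qquad(v\in F). \tag{8}$$

Explore the outbreak from $o$ within $F\cup\{o\}$, starting with $S_0=\{o\}$. At step $i$, process a discovered node $v_i$ by revealing its kept edges to $F\setminus S_{i-1}$. Let $S_i$ be the set of nodes discovered so far. Stop at the first step $T$ after which none is unprocessed, so that $|S_T|=T$. For $1\le i\le T$, set
$$X_i=\prod_{v\in S_i\text{ unprocessed}}(1-f_v)\ \prod_{j=2}^i\exp\big(\eta-\beta\deg_{S_{j-1}}(v_j)\big).$$

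Suppose $v\in F$ is processed when the discovered set is $S$. By (8), the factors of the newly discovered nodes have expected product
$$\prod_{u\sim v,\ u\in F\setminus S}(1-\beta f_u)\le(1-f_v)\,e^{-\eta+\beta\deg_S(v)}.$$
Thus $X_{i\wedge T}$ is a nonnegative supermartingale. Also $\mathbb EX_1\le e^{-\beta(Af)_o}$.

If $2\le T<\ell$, then (G3) gives $2\beta e(S_T)\le\eta T/2\le\eta(T-1)$, so $X_T\ge1$. If $T=1$, then $X_T=1$. Hence
$$\mathbb P[|\mathcal C(o)|<\ell]\le e^{-\beta(Af)_o}.$$
Average over $o$ and apply (G1). ∎

Call a sequence of sets *$(x,y)$-regular* if $|U|/N\to x\in(0,\infty)$ and $\sum_{v\in U}|\beta\deg_U(v)-y|=o(N)$.

**Lemma 4.** If $U$ is $(x,y)$-regular, then $\pi(\mathbf 1_U)\to1-e^{-x\rho(y)}$.

*Proof:* Sum (5) over $U$. By symmetry and regularity, $\sum_{v\in U}(B\zeta)_v=y\sum_{v\in U}\zeta_v+o(N)$. Jensen's inequality shows that the average $\bar\zeta$ of $\zeta$ on $U$ satisfies $-\log(1-\bar\zeta)\le y\bar\zeta+o(1)$. Thus $\bar\zeta\le\rho(y)+o(1)$, and (7) gives the upper bound.

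The function $\varphi(z)=yz^2/2-H(z)$ has the unique maximizer $\rho=\rho(y)$ on $[0,1]$. Let $f$ be as in Lemma 3. Using $2f_uf_v\le f_u^2+f_v^2$, we obtain
$$\sum_{v\in U}\varphi(f_v)+o(N)\ge\Phi_\eta(f)\ge\Phi_\eta(\rho\mathbf 1_U)\ge|U|(\varphi(\rho)-\eta)-o(N).$$
So the nonnegative quantities $\varphi(\rho)-\varphi(f_v)$ have average at most $\eta+o(1)$ over $U$. Consequently $\liminf|f|/|U|$ tends to $\rho$ as $\eta\downarrow0$. Lemma 3 gives the lower bound. ∎

## Appendix C: Construction of Equilibria

We first find a set that satisfies the equilibrium conditions approximately, and then repair it.

For a size $s$ and a weight $w\in(0,1)$, put
$$M=\binom s2,\qquad Z=\sum_{|U|=s}w^{e(U)},\qquad\nu=pM\log^2w.$$
Let $\mathbb P_U$ be the law in which pairs inside $U$ have edge probability $pw/(1-p+pw)$ and all other pairs keep probability $p$. For every event $\mathcal E$,
$$\mathbb E\big[w^{e(U)}\mathbf 1_{\mathcal E}\big]=(1-p+pw)^M\,\mathbb P_U[\mathcal E]. \tag{9}$$

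We use the following concentration result [19]. Let $F$ be a function of independent variables, and let $F^{(i)}$ be its value after resampling variable $i$. Suppose $\sum_i\mathbb E'[(F-F^{(i)})_+^2]\le\nu$ always, where $\mathbb E'$ averages over the resampling. Then $\mathbb P[F>\mathbb EF+r]\le e^{-r^2/(4\nu)}$. The Efron–Stein inequality also gives $\operatorname{Var}F\le\nu$.

**Lemma 5.** Let $\Delta\to\infty$ and suppose $\mathbb P[Z\ge e^{-\Delta}\mathbb EZ]\ge e^{-\Delta}$. Let $\mathcal E_U$ be events with $\mathbb P_U[\mathcal E_U]\le e^{-2\Delta-3\sqrt{\nu\Delta}}$. Then w.h.p. there is a set $U$ of size $s$ for which $\mathcal E_U$ does not occur.

*Proof:* Let $F=\log Z$, and let $\mu(U)=w^{e(U)}/Z$. Resampling a pair can lower $F$ only by adding an edge, which has probability at most $p$. By Jensen's inequality, adding $uv$ lowers $F$ by at most $\mu[u,v\in U]\log(1/w)$. These probabilities sum to $M$ over all pairs, so the concentration result applies with our $\nu$.

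The hypothesis now forces $\mathbb EF\ge\log\mathbb EZ-\Delta-2\sqrt{\nu\Delta}$. By Chebyshev's inequality, w.h.p.
$$Z\ge e^{-\Delta-3\sqrt{\nu\Delta}}\,\mathbb EZ.$$
By (9) and Markov's inequality, the sets for which $\mathcal E_U$ occurs contribute less than this amount, with probability at least $1-e^{-\Delta}$. ∎

For fixed $w$, call $U$ *$\eta$-uniform* if
$$\Big|e(S)-wp\tbinom{|S|}2\Big|\le\eta mN\quad\text{for all }S\subseteq U.$$
For $|U|\le CN$ and large $n$, Bernstein's inequality and a union bound over $S$ give
$$\mathbb P_U[U\text{ is not }\eta\text{-uniform}]\le e^{-cmN},\qquad c=c(\eta,C,w)>0. \tag{10}$$

Suppose $U$ is $\eta$-uniform and $|U|/N\to x$. Apply the identity $\sum_{v\in S}\deg_U(v)=e(S)+e(U)-e(U\setminus S)$ to the nodes with $\beta\deg_U(v)>wx$, and then to the other nodes of $U$. For large $n$, this yields
$$\sum_{v\in U}|\beta\deg_U(v)-wx|\le7\eta N. \tag{11}$$

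**Lemma 6.** Let $0<\kappa<\infty$, $0<y<x$ and $a>0$. Suppose $J(y,x)<2\kappa$ and $J(a,x)>\kappa$. Then w.h.p. there is an $(x,y)$-regular set $U$ such that $\beta\deg_U(v)\ge a$ for all but $o(N)$ nodes outside $U$.

*Proof:* Take $s=\lceil xN\rceil$ and $w=y/x$, so that $\nu=O(mN)$. Let $Z'$ be the contribution of the $\eta$-uniform sets to $Z$. By (9) and (10), $\mathbb EZ'=(1-o(1))\mathbb EZ$.

Suppose two $\eta$-uniform sets share $j$ nodes. Their joint weight counts the edges of the intersection twice, and there are at least $wp\binom j2-\eta mN$ such edges. The contribution of this pair to $\mathbb EZ'^2$, divided by $(1-p+pw)^{2M}$, is therefore at most
$$(1-p+pw)^{-\binom j2}\,w^{wp\binom j2-\eta mN}\le w^{-\eta mN}e^{jm(J(y,x)/2+o(1))}.$$
Here we used $p\binom j2\le jxm/2$ and $x(1-w+w\log w)=J(y,x)$.

The fraction of pairs sharing $j$ nodes is at most $\binom sj(s/n)^j$, and $s/n=e^{-m(\kappa+o(1))}$. Since $J(y,x)<2\kappa$,
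$$\mathbb EZ'^2\le2^sw^{-\eta mN}(\mathbb EZ)^2.$$
The Paley–Zygmund inequality gives $\mathbb P[Z\ge\mathbb EZ/4]\ge w^{2\eta mN}$ for large $n$. As $\eta$ is arbitrary, the hypothesis on $Z$ in Lemma 5 holds with $\Delta=\epsilon mN$ for every fixed $\epsilon>0$.

Now fix $\eta$. Let $\mathcal E_U$ be the event that $U$ is not $\eta$-uniform, or that at least $\eta N$ outside nodes have $\beta\deg_U(v)<a$. Under $\mathbb P_U$, the number of these outside nodes is binomial with mean at most $Ne^{-m(J(a,x)-\kappa-o(1))}$. Together with (10), this gives $\mathbb P_U[\mathcal E_U]\le e^{-c'mN}$ for some $c'>0$.

Apply Lemma 5 with $\epsilon$ small enough. Finally, use (11) and let $\eta\downarrow0$ slowly. ∎

**Lemma 7.** Let $\kappa=\infty$ and $r=nd^{-1.08}$. Then w.h.p. there is a set $U$ of size $s=\lceil1.5\,n\log d/d\rceil$ such that $e(U)<r$ and fewer than $r$ outside nodes have $\beta\deg_U(v)<2\theta$.

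*Proof:* Take $w=1/d$, so that $\nu=nd^{-1+o(1)}$. For two sets sharing $j$ nodes, the expected joint weight divided by $(1-p+pw)^{2M}$ is at most $(1-p)^{-\binom j2}\le d^{0.8j}$. Hence
$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le\big(1+d^{0.8}s/n\big)^s\le\exp\big(nd^{-1.2+o(1)}\big).$$
By Paley–Zygmund, we may take $\Delta=nd^{-1.19}$ in Lemma 5. This tends to infinity because $d\le\sqrt n$. Moreover, $2\Delta+3\sqrt{\nu\Delta}=o(r)$.

Under $\mathbb P_U$, the two counts in the statement are binomial. Their means are at most $nd^{-2+o(1)}$ and $nd^{-1.5+o(1)}$, the latter because $m=o(\log d)$. Each reaches $r$ with probability at most $e^{-r}$, so Lemma 5 applies. ∎

**Lemma 8.** Fix $y\ge0$ and $a>0$ with
$$\Lambda(y)<\theta<a(1+y+\dots+y^{K-1}). \tag{12}$$
Let $\eta>0$ be small enough in terms of $y,a,K,\theta$, and let $\beta\le\eta/K$. Suppose sets $U$ and $W_0$ satisfy the following:

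- $|\beta\deg_U(v)-y|\le\eta$ for $v\in U\setminus W_0$;
- $\beta\deg_U(v)\ge a$ for $v\notin U\cup W_0$;
- $2\beta e(S)<\eta|S|$ whenever $0<|S|\le2|W_0|$.

Then some NE agrees with $\mathbf 1_U$ outside a set $W$ of size at most $2|W_0|$ and satisfies
$$\|B\|\le y+\eta+2\sqrt{\eta\theta}.$$
If $K=1$, it can be taken pure.

*Proof:* Start with $W=W_0$, and repeatedly add a node with $\beta\deg_W(v)\ge\eta$. If $W_0$ is empty, nothing is added. Otherwise the third hypothesis stops the process before $|W_0|$ additions. At the end, $\beta\deg_W(v)<\eta$ outside $W$.

Fix $q=\mathbf 1_U$ outside $W$, and choose an NE of the resulting finite game on $W$. If $K=1$, choose a pure one by maximizing $\Psi$ over the actions in $W$. Condition (1) then holds on $W$. We check it elsewhere.

Let $v\in U\setminus W$. A path of positive weight from $v$ either stays in $U\setminus W$, or first enters $W$ at a node $u$ with $q_u>0$. The continuations from $u$, including the empty one, have total weight at most $1+R_u\le1+\theta$. Thus, for small $\eta$,
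$$R_v\le\Lambda(y+\eta)+\eta(1+\theta)\sum_{k=0}^{K-1}(y+\eta)^k<\theta.$$

Let $v\notin U\cup W$, and count only paths that continue inside $U\setminus W$. There are at least $(a-\eta)m$ first steps. Each later step has at least $(y-2\eta)m-K\ge(y-3\eta)m$ choices. Thus, for small $\eta$,
$$R_v\ge(a-\eta)\Big(1+\sum_{k=1}^{K-1}(y-3\eta)_+^k\Big)>\theta.$$
So $q$ is an NE.

It remains to bound $\langle f,Bf\rangle$ for $f\ge0$. Edges inside $U\setminus W$ contribute at most $(y+\eta)\|f\|^2$. All other contributing edges meet $W$.

Every nonempty subset of $W$ has a node with fewer than $\eta m$ neighbors in that subset. Removing such nodes one at a time orients the edges inside $W$ with all out-degrees below $\eta m$. Orient the other edges meeting $W$ toward $W$, which preserves this bound. By Cauchy–Schwarz, and since $B\mathbf 1\le\theta$ on the support,
$$2\beta\sum_{u\to v}q_uq_vf_uf_v\le2\big(\eta\|f\|^2\big)^{1/2}\big(\theta\|f\|^2\big)^{1/2}.$$
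This proves the norm bound. ∎

**Corollary 1.** Assume the hypotheses of Lemma 6 and (12), and let $\sigma>y$. Then w.h.p. there is a nearly pure NE, pure if $K=1$, with
$$|q|=(x+o(1))N,\qquad\|B\|\le\sigma,\qquad\pi(q)\ge1-e^{-x\rho(y)}-o(1).$$

*Proof:* Take $U$ from Lemma 6 and fix a small $\eta$. Let $W_0$ consist of the nodes violating the first two hypotheses of Lemma 8. Then $|W_0|=o(N)$, so (G3) supplies the third hypothesis. Lemma 8 gives the NE and the first two claims.

Regularity gives $\sum_{v\in U\cap W}\beta\deg_U(v)=o(N)$, so $U\setminus W$ is also $(x,y)$-regular. Since $\pi(q)\ge\pi(\mathbf 1_{U\setminus W})$, Lemma 4 gives the last claim. ∎

## Appendix D: Proofs of Proposition 1 and Theorems 2 and 3

*Proof of Proposition 1.* We recall the quantities of [2]. Let $f_j$ be the $\mathrm{Bin}(n-1,p)$ degree distribution, conditioned to be positive. Let $w_j\propto jf_j$ be its size-biased version, and let $g_j$ be the unprotected fraction of degree $j$. Put
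$$\gamma=\beta\sum_jw_jg_j,\qquad\lambda'=\beta\sum_j(j-1)w_jg_j.$$
A node of degree $j$ has exposure $j\gamma\sum_{k=0}^{K-1}\lambda'^k$. The cascade probability is $1-\sum_jf_j(1-\gamma\varrho)^j$. Here $\varrho$ is the survival probability of the branching process whose offspring law mixes $\mathrm{Bin}(j-1,\gamma)$ with weights $\beta w_jg_j/\gamma$.

Pass to a subsequence with $\lambda'\to x\in[0,b]$. Degrees outside $d\pm d^{2/3}$ have negligible mass, even after multiplication by any fixed powers of $j$ and $d$. Hence $d\gamma\to x$, and the exposure tends to $\Lambda(x)$ uniformly over the degrees in this range.

If $x>\lambda$, all these degrees protect, which gives the contradiction $x=0$. If $x<\lambda$, none of them protects, so $x=b$. Therefore $x=\min\{b,\lambda\}$.

The offspring law converges to the Poisson law with mean $x$, so $\varrho\to\rho(x)$. The cascade probability tends to $1-e^{-x\rho(x)}=\rho(x)$. ∎

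For an NE, put $g=\sum_{k=0}^{K-1}B^k\mathbf 1$. This vector is bounded on the support by a constant. Since paths are walks,
$$R_v\le(Bg)_v\qquad(v\in V). \tag{13}$$

*Proof of Theorem 2.* Take NEs along a typical sequence with $|q|/N\to x$. Lemma 2 gives $x\le\lambda$, and clearly $x\le b$. By (G1),
$$\sum_vq_v|(B\mathbf 1)_v-x|=o(N). \tag{14}$$
Self-adjointness then gives $\langle\mathbf 1,B^k\mathbf 1\rangle=x\langle\mathbf 1,B^{k-1}\mathbf 1\rangle+o(N)$. Hence $\langle\mathbf 1,g\rangle=(\Lambda(x)+o(1))N$.

If $x<b$, then for some $c>0$ we can choose $\lceil cN\rceil$ nodes with $q_v<1$. Apply (G1) to a constant multiple of $(q_ug_u)_u$. It shows that the average of $(Bg)_v$ over these nodes tends to $\Lambda(x)$. By (1) and (13), $\Lambda(x)\ge\theta$. Thus $x=\min\{b,\lambda\}$ in all cases.

Draw $U$ from $q$. For $v$ in the support, $\beta\deg_U(v)$ is independent of the action of $v$. It has mean $(B\mathbf 1)_v$ and variance at most $\beta\theta$. By (14),
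$$\mathbb E\sum_{v\in U}|\beta\deg_U(v)-x|=o(N).$$
So $U$ is $(x,x)$-regular with probability $1-o(1)$. Lemma 4 gives $\pi(q)=\mathbb E\,\pi(\mathbf 1_U)\to\rho(x)$. ∎

*Proof of Theorem 3.* By Lemma 2, every limit point $x$ of $|q|/N$ satisfies $J(\lambda,x)\le2\kappa$, so $x\le x_\kappa$. Theorem 1, (6) and (7) now give the upper bound.

For the lower bound, choose $x<x_\kappa$ close enough that $\kappa<J(\lambda,x)<2\kappa$. Next choose $y<\lambda$ close to $\lambda$, and $a$ slightly above $\theta/(1+\dots+y^{K-1})$. Then $a$ is also close to $\lambda$, and Corollary 1 applies. Let $x\uparrow x_\kappa$ and $y\uparrow\lambda$ slowly. ∎

## Appendix E: Proof of Theorem 4

(a) Suppose the claim fails. Then along some typical subsequence there are $\varepsilon_n$-pure NEs with $\pi(q)\to0$. Let $S$ be the support of $q$, and let $U=\{v:q_v=1\}$. Thus $|S\setminus U|=o(N)$. Using Lemma 2, pass to a subsequence on which
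$$|q|/N\to x<\infty,\qquad\langle\mathbf 1,B^k\mathbf 1\rangle/|q|\to\mu_k\quad(0\le k\le K).$$

*Step 1: some $\mu_k$ exceeds one.* Let $a>0$ be rational with $J(a,x)<\kappa$. Apply (G4) to $S$ and the weights $q_ug_u$, using a rational size bound slightly above $x$. The average weight is at most $\langle\mathbf 1,g\rangle/|q|$. The node supplied by (G4) is protected, so its exposure is at least $\theta$. By (13), and since $\eta$ is arbitrary,
$$\theta\le a(\mu_0+\dots+\mu_{K-1}). \tag{15}$$
In particular $x>0$, since otherwise $a$ could be arbitrarily small.

Suppose that every $\mu_k\le1$. Then (15) shows that $J(a,x)\ge\kappa$ for all rational $0<a<t$. Hence $J(t,x)\ge\kappa$, and so $x>t$. Lemma 2 gives
$$J(1,x)\le J(\mu_1,x)\le2\kappa\le2J(t,x).$$
It follows that $x\ge x^\star$. But then $2\kappa\ge J(1,x^\star)=2\kappa^\star$, a contradiction. Thus $\mu_k>\sigma^k$ for some $1\le k\le K$ and some $\sigma>1$.

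*Step 2: a bounded expanding vector.* For large $n$, Cauchy–Schwarz gives $\|B^k\mathbf 1\|\ge\sigma^k\|\mathbf 1\|$. Let $j\ge0$ be the least index with $\|B^{j+1}\mathbf 1\|\ge\sigma^{j+1}\|\mathbf 1\|$. Put
$$\phi=B^j\mathbf 1,\qquad r=\frac{\|B\phi\|}{\|\phi\|}\ge\sigma,\qquad\phi'=\frac{B\phi}r,\qquad\psi=\sqrt{\phi^2+\phi'^2}.$$
The vector $\psi$ is bounded on $S$ by a constant, and $\|\psi\|\ge\|B\phi\|/\theta\ge\|\mathbf 1\|/\theta$. Since $\psi_u\psi_v\ge\phi_u\phi'_v+\phi'_u\phi_v$,
$$\langle\psi,B\psi\rangle\ge2\langle\phi',B\phi\rangle=r\|\psi\|^2.$$

Let $f=\psi\mathbf 1_U$. Because $B\mathbf 1\le\theta$ on $S$, removing $S\setminus U$ changes the quadratic form by $o(N)$. As $x>0$, there is $c_1>0$ with
$$\beta f^{\top}Af-\sum_vf_v^2\ge c_1N.$$

*Step 3: a cascade.* Choose a small constant $\tau>0$, and then a much smaller $\eta>0$. For some $c_2>0$,
$$\Phi_\eta(\tau f)\ge\big(c_1\tau^2/2-O(\tau^3+\eta\tau)\big)N\ge c_2N.$$
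Let $f^*$ be the maximizer in Lemma 3. Since $\beta\deg_U\le\theta$ on $U$, we have $c_2N\le\Phi_\eta(f^*)\le\theta|f^*|/2$. Therefore
$$\pi(q)\ge\pi(\mathbf 1_U)\ge1-e^{-2c_2/\theta}-o(1),$$
contradicting $\pi(q)\to0$.

(b) First let $\kappa^\star<\kappa<\infty$. The root $x_0>1$ of $J(1,x_0)=2\kappa$ exceeds $x^\star$, so $J(t,x_0)>\kappa$. Choose $x$ slightly below $x_0$, so that $J(1,x)<2\kappa$ and $J(t,x)>\kappa$.

Next choose $y<1$ close to one, and $a$ slightly above $\theta/(1+\dots+y^{K-1})$. Then $a$ is close to $t$, and $\Lambda(y)<K<\theta$. Corollary 1 gives an NE of the required type with $\|B\|\le\sigma<1$.

If $\kappa=\infty$, take $U$ from Lemma 7. Let $W_0$ consist of the endpoints of the edges in $U$ and the exceptional outside nodes. Then
$$2|W_0|\le6nd^{-1.08}\le Nd^{-1/20}$$
for large $n$. By (G3), Lemma 8 applies with $y=0$, $a=2\theta$ and a small fixed $\eta$. Again we obtain an NE of the required type with $\|B\|\le\sigma<1$.

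In both cases, $|q|=O(N\log d)$. By (6),
$$\langle\mathbf 1,\zeta\rangle\le\frac{h|q|}{1-\omega\sigma}=o(N),$$
so (7) gives $\pi(q)\to0$. Finally, counting walks gives
$$\frac1{|q|}\sum_vq_v\,\mathbb E|\mathcal C(v)|\le\frac1{|q|}\sum_{k\ge0}\langle\mathbf 1,B^k\mathbf 1\rangle\le\frac1{1-\sigma}.\qquad∎$$

## Appendix F: Proof of Theorem 5

*The limiting problem.* Let $Y(x)=\min\{y\ge0:J(y,x)\le2\kappa\}$, and put $F(x)=\theta x-xY(x)/2$. For $x\le2\kappa$, we have $Y(x)=0$.

As $x$ increases from $2\kappa$ to infinity, $z=\log(x/Y(x))$ decreases from infinity to zero. Implicit differentiation gives
$$F'(x)=\theta-\frac x2\Big(e^{-z}+\frac{1-e^{-z}}z\Big),$$
which decreases strictly from $\theta$ to $-\infty$. So $F$ has a unique maximizer $x>2\kappa$. Write $y=Y(x)$. The equations $F'(x)=0$ and $J(y,x)=2\kappa$ are equivalent to (3).

In (3), $y$ decreases strictly from $\theta$ to zero as $z$ increases, while $\kappa$ increases from zero to infinity. Setting $y=1$ gives the stated threshold.

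*Size and density of maximizers.* Apply Lemma 6 with this $x$, a degree parameter slightly above $y$, and a small $a$. The last choice is permitted because $J(0,x)=x>\kappa$. It follows that w.h.p. $\max\Psi\ge(F(x)-o(1))N$.

Maximizers are NEs. By Lemma 2, every limit point $(x',y')$ of $(|U|/N,\,2\beta e(U)/|U|)$ has $y'\ge Y(x')$. It also has $\theta x'-x'y'/2\ge F(x)$. Hence $(x',y')=(x,y)$.

*Regularity.* Put $w=y/x$ and fix $\eta>0$. Consider the sets that are not $\eta$-uniform and satisfy
$$\big||U|/N-x\big|\le\epsilon,\qquad e(U)\le(xy/2+\epsilon)mN.$$
By (9) and (10), their expected number is at most
$$\sum_s\binom ns(1-p+pw)^{\binom s2}w^{-(xy/2+\epsilon)mN}e^{-cmN}
\le\exp\Big(mN\Big[\kappa x-\tfrac x2J(y,x)-c+O(\epsilon)+o(1)\Big]\Big).$$
Here the sum runs over the permitted sizes, and $c>0$ does not depend on $\epsilon\le1$. Since $J(y,x)=2\kappa$, the bound tends to zero for small $\epsilon$.

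Thus, for each $\eta$, w.h.p. every maximizer is $\eta$-uniform. By (11), maximizers are $(x,y)$-regular, and Lemma 4 completes the proof. ∎
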